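# Unknown Structure Changes the Regret Exponent in Factored MDPs with Limited Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization over $T$ episodes of a factored Markov decision process (FMDP) in which the learner may read only $k$ of the $d$ state factors in each step. Every factor has $m$ parents, and the learner may be uncertain about up to $u$ of them. For all $m\ge2$, $u$ and $k$, we determine the best exponent of $T$ in a regret bound that is polynomial in the size of the model. It is $1$ for $k<m$, it is $2/3$ for $m\le k\le m+u-2$, and it is $1/2$ otherwise. In particular, $\sqrt T$ regret takes $m$ readings per step when the structure is known and exactly $2m-1$ when it is unknown, however large $d$ is. Between these two budgets, not knowing the structure raises the optimal rate from $\sqrt T$ to $T^{2/3}$. The upper bounds rest on two new tests for scopes. The main lower bound hides a rare event inside a circuit that resists probing.

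## 1 Introduction

In reinforcement learning (RL), an agent must learn to control a Markov decision process (MDP) whose dynamics it does not know. Without further assumptions its regret grows polynomially with the number of states, which is prohibitive in most applications.

*Factored MDPs* (FMDPs) avoid this cost. The state consists of $d$ *factors*, and the next value of each one depends on only $m$ factors, its *scope*. When the scopes are given, sample complexity and regret are polynomial in $d$ [Kearns and Koller, 1999; Osband and Van Roy, 2014; Xu and Tewari, 2020; Chen et al., 2021]. Strehl et al. [2007] and Diuk et al. [2009] showed how to learn the scopes. Rosenberg and Mansour [2021] obtained $\sqrt T$ regret without knowing them, and asked whether unknown structure makes the optimal regret any larger.

All of these algorithms read the entire state in every step. In that model, both known and unknown structure allow $\sqrt T$ regret, so only the coefficient is at stake. Yet the administrator of a large network can inspect just a few servers at a time. Shi et al. [2023] formalized this constraint by letting the agent read $k<d$ factors per step, and proved that general dynamics then require exponentially many episodes. Their positive results assume that the factors evolve independently, or that a side observation is informative about the whole unread part of the state. General guarantees for revealing partially observable MDPs (POMDPs) [Liu et al., 2023] are polynomial in the number of hidden states, and hence exponential in $d$. To our knowledge, no polynomial guarantee has been published for interacting factors under a reading budget, even with known scopes.

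In this paper we determine **the optimal regret exponent for every reading budget and every degree of uncertainty about the scopes** (Theorem 1):

| Readings per step | Known structure | Unknown structure |
|---|---|---|
| $k\le m-1$ | $T$ | $T$ |
| $m\le k\le 2m-2$ | $\sqrt T$ | $T^{2/3}$ |
| $k\ge 2m-1$ | $\sqrt T$ | $\sqrt T$ |

Thus, once observations are limited, unknown structure costs a power of $T$. With partial knowledge there is an exact exchange rate: to retain $\sqrt T$ regret, **each uncertain parent beyond the first costs one more reading per step**.

The consistency test of Strehl et al. [2007] and Rosenberg and Mansour [2021] compares two scopes by reading their union. We give one test that reads a single scope at a time, and a faster one that reads all of the union but one factor. We then show that a moderately accurate model turns the rest of the problem into a linear bandit.

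For the lower bound, we show that saving a second factor is impossible. Like the $T^{2/3}$ lower bound of Chen et al. [2023] for revealing POMDPs, our construction puts a combination lock behind a rare hidden event. The difficulty here is that the learner may read any factor without noise, so no variable can simply be declared hidden. We protect the event with the private circuits of Ishai et al. [2003] and a new gadget that gives the exact threshold.

Our results are statistical and concern the episodic setting. We do not optimize the polynomial coefficients, and we do not claim a computationally efficient algorithm.

## 2 Preliminaries

An episodic FMDP has states $S=[W]^d$, a finite action set $A$, a horizon $H\ge2$ and a known initial state $s_1$. In step $h=1,\dots,H$, the learner selects at most $k$ factors, sees their values in $s_h$, and plays $a_h\in A$. For $h<H$, the factors of the next state are drawn independently,
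$$s_{h+1}[i]\sim P_{h,i}(\cdot\mid s_h[Z_{h,i}],a_h),\qquad |Z_{h,i}|=m .$$
There are $N=(H-1)d$ *tables* $P_{h,i}$, all unknown. Smaller scopes are padded, and we assume $d\ge 2m$.

At the end of the episode the learner observes its return $R\in[0,1]$, which is a known function of $(s_1,a_1,\dots,s_H,a_H)$. Unknown factored rewards can be modeled by extra factors that store them.

A policy chooses readings and actions from the history of the episode. Let $V(\pi)$ be its expected return. If $\pi^t$ is played in episode $t$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Bigl(\max_\pi V(\pi)-V(\pi^t)\Bigr).$$
The benchmark has the same reading budget as the learner, and $T\ge2$ is known.

We write $D(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ for the squared Hellinger distance. The symbol $\mathrm{poly}$ denotes a quantity of order $(dW)^{O(m)}(H|A|)^{O(1)}$, times powers of the logarithms of $T$ and of the inverse accuracy and confidence parameters.

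### 2.1 Structure Knowledge and the Regret Exponent

**Definition 1.** For each $(h,i)$, the learner is given a family $\mathcal Z_{h,i}$ of *candidate* scopes of size $m$ that contains $Z_{h,i}$. The *ambiguity* is the maximum of $|Z\setminus Z'|$ over pairs of candidates for the same table.

Known structure has ambiguity $0$, and completely unknown structure has ambiguity $m$. If all but $u$ parents of each factor are known, the ambiguity is at most $u$.

**Definition 2.** The *regret exponent* $\alpha(m,u,k)$ is the infimum of all $\alpha$ for which some algorithm and some polynomial $p$ satisfy
$$\mathbb E[\mathrm{Reg}_T]\le p(d,W,|A|,H)\,T^\alpha$$
for all $T$ and all instances with scope size $m$, ambiguity at most $u$ and budget $k$.

**Theorem 1.** *For all $m\ge2$, $0\le u\le m$ and $k\ge0$,*
$$\alpha(m,u,k)=\begin{cases}1,&k<m,\\ 2/3,&m\le k\le m+u-2,\\ 1/2,&k\ge\max\{m,\ m+u-1\}.\end{cases}$$

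**Remark (Stationary dynamics).** The theorem also holds when the tables may not depend on $h$. Give each pair $(h,i)$ its own factor, which is blank except in step $h$ and becomes blank whenever its parents are. This changes $d$ and $W$ polynomially and preserves $m$ and $u$.

## 3 Structure Learning with Few Readings

Fix a table $(h,i)$, and write $Z^\star=Z_{h,i}$ and $y=s_{h+1}[i]$. An estimate $\hat P_{h,i}$ consists of a candidate scope and a table on it. We measure its error by
$$e^1_{h,i}(s)=\max_a\|P_{h,i}(\cdot|s,a)-\hat P_{h,i}(\cdot|s,a)\|_1,\qquad e_{h,i}(s)=\max_a D\bigl(P_{h,i}(\cdot|s,a),\hat P_{h,i}(\cdot|s,a)\bigr).$$
Both functions depend on at most $2m$ factors, and $0\le e_{h,i}\le e^1_{h,i}\le2$.

**One scope at a time.** Follow a policy $\mu$ for $h-1$ steps and play $a_h$ uniformly at random. Let $q_Z$ be the joint law of $x_Z=(s_h[Z],a_h)$ and $y$. For $w\in[W]$ and $t\in[0,1]$, define
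$$\Phi_Z(w,t)=\sum_x\bigl|q_Z(x,w)-t\,q_Z(x)\bigr|. \tag{1}$$
The true scope maximizes all of these quantities at once. This is an instance of the comparison of experiments of Blackwell [1953], and related V-shaped scores appear in Kleinberg et al. [2023]. We show that the error of an approximate maximizer is *linear* in its deficit.

**Lemma 2.** *Let $k\ge m$. For any randomized policy $\mu$ and $\beta,\delta\in(0,1)$, using $\mathrm{poly}/\beta^2$ episodes one can find an estimate such that $\mathbb E^\mu[e^1_{h,i}(s_h)]\le\beta$ with probability at least $1-\delta$.*

**All of the union but one factor.** Two scopes may disagree only on an event of probability $\beta$. Reading them together detects this in about $1/\beta$ episodes rather than $1/\beta^2$. The same speed is possible with one factor left unread, provided that its parents are read one step earlier.

For $h\ge2$, follow $\mu$ for $h-2$ steps and play $a_{h-1}$ and $a_h$ uniformly at random. A *view* is a set of coordinates of $(s_{h-1},a_{h-1},s_h,a_h)$ that includes $a_h$. It is *readable* if it has at most $m$ factors of $s_{h-1}$ and at most $\max\{m,m+u-1\}$ factors of $s_h$. We identify a scope $Z$ with the view $(s_h[Z],a_h)$.

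Let $P_G$ be the conditional law of $y$ given the view $G$, and let $\rho(G,G')=\sqrt{\mathbb E\,D(P_G,P_{G'})}$. The score of a scope is
$$\mathrm{sc}(Z)=\max\bigl\{\rho(G,G')-\rho(Z,G)\ :\ G\subseteq G',\ \ G'\text{ and }Z\cup G\text{ are readable}\bigr\}. \tag{2}$$
We show that this score is within a factor of $3$ of $\rho(Z,Z^\star)$, even when $Z\cup Z^\star$ is not readable.

**Lemma 3.** *Let $k\ge\max\{m,m+u-1\}$. For any randomized policy $\mu$ and $\beta,\delta\in(0,1)$, using $\mathrm{poly}/\beta$ episodes one can find an estimate such that $\mathbb E^\mu[e_{h,i}(s_h)]\le\beta$ with probability at least $1-\delta$.*

Both lemmas are proved in Appendix A.

## 4 The Cover-Fit-Linearize Algorithm

A *cell* is an event $\{s_h[Y]=v\}$ with $|Y|=2m$. There are $J=H\binom d{2m}W^{2m}$ cells. For a set of policies $\Pi$, the routine $\mathrm{Fit}(\Pi)$ applies one of the two lemmas to every table, with $\mu$ the uniform mixture of $\Pi$ and accuracy $\beta/|\Pi|$. It returns a model $\hat M$ in which every table has expected error at most $\beta$ under every policy in $\Pi$.

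> **Algorithm 1: Cover-Fit-Linearize (CFL)**
>
> 1. If $k\ge m+u-1$ (the *fast case*), use Lemma 3 with $\beta=T^{-1/2}$. Otherwise (the *slow case*), use Lemma 2 with $\beta=T^{-1/3}$.
> 2. Start with one arbitrary policy in $\Pi$. Repeat $J\lceil\log_2(1/\beta)\rceil+1$ times: compute $\hat M=\mathrm{Fit}(\Pi)$, and for each cell add to $\Pi$ a policy that maximizes the cell's probability in $\hat M$.
> 3. Compute $\hat M=\mathrm{Fit}(\Pi)$ once more.
> 4. In the slow case, play an optimal policy of $\hat M$ from now on. In the fast case, linearize $V$ around $\hat M$ and run a linear bandit algorithm on the observed returns (Appendices B.3 and B.4).

The learner may be unable to read a cell. It only needs to compute the cell's probability in $\hat M$. Growing a set of policies until its coverage stops improving is a familiar idea, used for POMDPs by Golowich et al. [2022].

**Remark (Computational complexity).** Steps 1–3 take polynomial time given a planner for FMDPs with a reading budget. Our bandit algorithm enumerates policies.

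### 4.1 Regret Analysis

**Theorem 4.** *If $k\ge m$, then CFL has $\mathbb E[\mathrm{Reg}_T]\le\mathrm{poly}\cdot T^{2/3}$. If in addition $k\ge m+u-1$, then $\mathbb E[\mathrm{Reg}_T]\le\mathrm{poly}\cdot\sqrt T$.*

*Proof sketch.* In some round of Step 2, the coverage of no cell more than doubles. From then on, accuracy on $\Pi$ implies accuracy under every policy. In the slow case, this gives regret of order $\beta^{-2}+\beta T$.

In the fast case, the values in $\hat M$ are only accurate to order $\sqrt\beta$. However, up to an error of order $\beta$, the true value is linear in the unknown tables, with coefficients computable from $\hat M$. The returns alone suffice to optimize this linear function, so no more readings are spent on learning. The regret is of order $\beta^{-1}+\sqrt T+\beta T$. The full proof is in Appendix B. ∎

## 5 Lower Bounds

The following two theorems are proved in Appendices C and D.

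**Theorem 5.** *Let $m\ge2$ and $k<m$, and let $n>m$ be even. There is a family of FMDPs with known structure, $W=4$, $|A|=2$ and $d,H=O(mn)$, such that for every $T\le2^{n-1}$, every algorithm has $\mathbb E[\mathrm{Reg}_T]\ge T/4$ on some member.*

**Theorem 6.** *Let $u\le m\le k\le m+u-2$, and let $n$ be sufficiently large in terms of $m$. Put $\Lambda=3(4n)^{k+1}$. There is a family of FMDPs with ambiguity $u$, with $W$ and $|A|$ bounded in terms of $m$, and with $d,H\le n^6$, such that for every $(4\Lambda)^3\le T\le2^n$, every algorithm has on some member*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{T^{2/3}}{256\,kH\Lambda^2}.$$

In Theorem 6 all the uncertainty is structural. There are $n$ tables with two candidate scopes each, and these $n$ choices determine the instance. The two candidates give the same prediction unless an event of probability $\epsilon$ occurs, and the learner cannot detect this event. Guessing all $n$ scopes correctly is worth about $\epsilon$ per episode. Learning them takes about $1/\epsilon^2$ episodes in which readings are diverted from a rewarded task. Taking $\epsilon\approx T^{-1/3}$ gives the bound.

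*Proof of Theorem 1.* The upper bounds follow from Theorem 4 and $\mathrm{Reg}_T\le T$. For the first two lower bounds, take $T=2^{n-1}$ in Theorems 5 and 6 and let $n\to\infty$. The third holds because a two-armed Bernoulli bandit is an FMDP with known structure, and its minimax regret is $\Omega(\sqrt T)$ [Auer et al., 2002]. ∎

Two questions remain. One is the optimal dependence on $d$ in each regime. The other is whether the same thresholds hold in the average-reward setting, where the learner cannot restart from a known state.

## Appendix A: Proofs of Lemmas 2 and 3

We use the following standard facts. The function $\sqrt D$ is a metric. The function $D$ is convex and does not increase under marginalization. Also, $D\le\|p-q\|_1\le2\sqrt D$ and $D\le\mathrm{KL}$.

The empirical law $\hat q$ of $n$ samples from a law $q$ on $X$ points satisfies $\mathrm{KL}(\hat q\|q)\le(X\log(n+1)+\log(1/\delta))/n$ with probability at least $1-\delta$ [Cover and Thomas, 2006, Theorem 11.2.1].

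In each experiment of Section 3, the readings made after $\mu$ is abandoned do not affect the trajectory. Different readings therefore sample marginals of a single law. There are only $\mathrm{poly}$ relevant marginals, each on $\mathrm{poly}$ points. Hence $\mathrm{poly}/\tau^2$ episodes estimate all of them to within $\tau$, in both $\ell_1$ and $\sqrt D$, with probability $1-\delta$. We condition on this event. Conditional laws given null events are defined arbitrarily.

### A.1 Proof of Lemma 2

Define $\hat\Phi_Z$ by (1) with $\hat q_Z$ in place of $q_Z$, so that $|\hat\Phi_Z-\Phi_Z|\le\tau$. Choose the candidate $\hat Z$ that minimizes $\max_{Z',w,t}(\hat\Phi_{Z'}(w,t)-\hat\Phi_{\hat Z}(w,t))$, and output the table $\hat q_{\hat Z}(\cdot\mid x)$.

Let $f_w=P_{h,i}(w\mid s_h[Z^\star],a_h)$. For every $Z$,
$$\Phi_Z(w,t)=\sum_x\bigl|\mathbb E[(f_w-t)\mathbb I\{x_Z=x\}]\bigr|\le\mathbb E|f_w-t|=\Phi_{Z^\star}(w,t).$$
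The objective is therefore at most $2\tau$ at $Z^\star$, and so also at $\hat Z$. Consequently $\Phi_{Z^\star}-\Phi_{\hat Z}\le4\tau$ for all $w$ and $t$. That is,
$$\sum_x\Bigl(\mathbb E\bigl[|f_w-t|\,\mathbb I\{x_{\hat Z}=x\}\bigr]-\bigl|\mathbb E[(f_w-t)\mathbb I\{x_{\hat Z}=x\}]\bigr|\Bigr)\le4\tau .$$
Every summand is nonnegative. Fix $x$ and take $t=q_{\hat Z}(w\mid x)$. The second expectation in the summand for $x$ vanishes, so the first is at most $4\tau$. Summing over $x$ and $w$ gives
$$\mathbb E\|f-q_{\hat Z}(\cdot\mid x_{\hat Z})\|_1\le4W^{m+1}|A|\tau .$$
Replacing $q_{\hat Z}(\cdot\mid x)$ by $\hat q_{\hat Z}(\cdot\mid x)$ adds at most $2\tau$. Replacing the uniform action by the maximum over actions multiplies the bound by at most $|A|$. Thus $\tau=\beta/(6W^{m+1}|A|^2)$ suffices. ∎

### A.2 Proof of Lemma 3

Assume first that $h\ge2$. We claim that every candidate $Z$ satisfies
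$$\tfrac13\rho(Z,Z^\star)\le\mathrm{sc}(Z)\le\rho(Z,Z^\star). \tag{3}$$
Note that $\rho$ obeys the triangle inequality, and that $P_G=\mathbb E[P_{Z^\star}\mid G]$ for every view $G$.

*Upper bound.* If $G\subseteq G'$, Jensen's inequality conditioned on $G'$ gives
$$\rho(G,G')\le\rho(G,Z^\star)\le\rho(Z,G)+\rho(Z,Z^\star).$$

*Lower bound.* The pair $G=G'=Z$ shows that $\mathrm{sc}(Z)\ge0$, which settles the case $Z=Z^\star$. Otherwise pick $j\in Z^\star\setminus Z$ and let
$$G_0=\bigl(s_{h-1}[Z_{h-1,j}],\ a_{h-1},\ s_h[Z^\star\setminus\{j\}],\ a_h\bigr).$$
Since $|Z\cup Z^\star|\le m+u$, both $Z\cup G_0$ and $Z^\star\cup G_0$ are readable.

Given all other coordinates of $(s_{h-1},a_{h-1},s_h,a_h)$, the law of $s_h[j]$ depends only on $s_{h-1}[Z_{h-1,j}]$ and $a_{h-1}$. The conditional expectation of $P_{Z^\star}$ given those other coordinates is therefore a function of $G_0$. Hence $P_{Z\cup G_0}=P_{G_0}$.

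Using the pairs $(Z,\,Z\cup G_0)$ and $(G_0,\,Z^\star\cup G_0)$ in (2), we obtain
$$\mathrm{sc}(Z)\ge\rho(Z,G_0),\qquad \mathrm{sc}(Z)\ge\rho(G_0,Z^\star)-\rho(Z,G_0).$$
Thus $\rho(Z,Z^\star)\le\rho(Z,G_0)+\rho(G_0,Z^\star)\le3\,\mathrm{sc}(Z)$, proving (3). The learner need not know $G_0$, because (2) maximizes over views.

*Estimating the score.* Let $U$ be a readable view and $q$ the joint law of $(U,y)$. For a view $G\subseteq U$, put $q^G(v,w)=q(v)\,q(w\mid v[G])$, and define $\hat q^G$ from $\hat q$ in the same way. Then $\rho(G,G')=\sqrt{D(q^G,q^{G'})}$ for $G,G'\subseteq U$.

Compare the laws $q(g)q(w\mid g)$ and $q(g)\hat q(w\mid g)$ of $(G,y)$ through the intermediate law $\hat q(g)\hat q(w\mid g)$. Each step costs at most $\tau$, so
$$\sqrt{\mathbb E\,D\bigl(P_G,\hat q(\cdot\mid G)\bigr)}\le2\tau . \tag{4}$$
Changing the marginal of $U$ costs another $\tau$, so $\sqrt{D(q^G,\hat q^G)}\le3\tau$. Each distance in (2) is therefore estimated to within $6\tau$, and each score to within $12\tau$.

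Let $\hat Z$ minimize the estimated score. By (3), $\mathrm{sc}(\hat Z)\le24\tau$ and $\rho(\hat Z,Z^\star)\le72\tau$. Output the empirical table on $\hat Z$. By (4), its expected squared Hellinger error in this experiment is at most $(74\tau)^2$.

The law of $s_h$ under $\mu$ is pointwise at most $|A|$ times its law in the experiment. The maximum over $a_h$ costs another factor $|A|$. Thus $\tau=\sqrt\beta/(74|A|)$ suffices.

For $h=1$ the state is fixed, so any scope may be used, and (4) alone gives the result. ∎

## Appendix B: Proof of Theorem 4

Choose $\delta$ so that all calls to Fit succeed with probability at least $1-1/T$. Failure adds at most $1$ to the expected regret, so we assume success. Let $\mathbb P^\pi$ and $\hat{\mathbb P}^\pi$ be the laws of the full trajectory, including unread factors, in the true model and in $\hat M$.

### B.1 Comparing Models

Number the tables $\nu=1,\dots,N$ in the order in which they are sampled. Write $e_\nu$ and $e^1_\nu$ for their errors at the corresponding state. The $\nu$-th *hybrid* uses the true tables for the first $\nu$ draws and $\hat M$ afterwards.

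Hybrids $\nu-1$ and $\nu$ have the same law before draw $\nu$ and the same kernel after it. Their squared Hellinger distance is thus at most $\mathbb E^\pi e_\nu$, and their $\ell_1$ distance is at most $\mathbb E^\pi e^1_\nu$. By the triangle inequality,
$$D(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le N^2\max_\nu\mathbb E^\pi e_\nu,\qquad\|\mathbb P^\pi-\hat{\mathbb P}^\pi\|_1\le N\max_\nu\mathbb E^\pi e^1_\nu. \tag{5}$$
By symmetry, the same bounds hold with $\hat{\mathbb E}^\pi$.

For any laws $p,q$, the triangle inequality in $\ell_2$ and the Cauchy–Schwarz inequality give, respectively,
$$\sqrt{\mathbb E_qf}\le\sqrt{\mathbb E_pf}+\sqrt{D(p,q)}\qquad(0\le f\le1), \tag{6}$$
$$|\mathbb E_pf-\mathbb E_qf|\le\sqrt{D(p,q)}\Bigl(\sqrt{\mathbb E_pf^2}+\sqrt{\mathbb E_qf^2}\Bigr)\qquad(\text{any }f). \tag{7}$$

### B.2 Coverage

Let $L=W^{2m}$ and $\gamma=144N^4L^3\beta$.

**Lemma 7.** *Let $\Pi$ be the set produced by Step 2, and let $f:S\to[0,2]$ depend on at most $2m$ factors. If $\mathbb E^{\pi}f(s_h)\le\beta$ for all $\pi\in\Pi$, then $\mathbb E^\pi f(s_h)\le\gamma$ for every policy $\pi$.*

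*Proof.* Let $\Pi_t$ be the set at the start of round $t$. For a cell $c$, put $b_t(c)=\max\{\beta,\max_{\pi\in\Pi_t}\mathbb P^\pi(c)\}$.

Suppose $f$ satisfies the hypothesis for $\Pi_t$. It is constant on each of $L$ cells that partition the values of $s_h$, and $b_t(c)f(c)\le2\beta$ on each of them. Hence, for any law $p$,
$$p(c)\le\lambda\,b_t(c)\text{ for all }c\quad\Longrightarrow\quad\mathbb E_pf(s_h)\le2\lambda L\beta. \tag{8}$$

Each $b_t(c)$ is nondecreasing in $t$ and lies in $[\beta,1]$. So some round $t$ has $b_{t+1}(c)\le2b_t(c)$ for all $c$. Let $\hat M$ be the model of that round, and let $\pi_c$ be the policy added for cell $c$. Implication (8) applies to each error function $e_\nu$ of this model.

Since $\pi_c\in\Pi_{t+1}$, using (8) with $\lambda=2$ and then (5) gives $D(\mathbb P^{\pi_c},\hat{\mathbb P}^{\pi_c})\le4N^2L\beta$. By the choice of $\pi_c$ and (6), every policy $\pi$ satisfies
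$$\hat{\mathbb P}^\pi(c)\le\hat{\mathbb P}^{\pi_c}(c)\le4b_t(c)+8N^2L\beta\le12N^2L\,b_t(c).$$
Now apply (8) to $\hat{\mathbb P}^\pi$, followed by the symmetric form of (5). This gives $D(\mathbb P^\pi,\hat{\mathbb P}^\pi)\le24N^4L^2\beta$. By (6) again,
$$\mathbb P^\pi(c)\le24N^2L\,b_t(c)+48N^4L^2\beta\le72N^4L^2\,b_t(c).$$
Since $\Pi_t\subseteq\Pi$, a final use of (8) proves the lemma. ∎

It follows that the model of Step 3 satisfies $\mathbb E^\pi e^1_\nu\le\gamma$ in the slow case and $\mathbb E^\pi e_\nu\le\gamma$ in the fast case, for all $\pi$ and $\nu$.

### B.3 Linearization

**Lemma 8.** *Suppose $\mathbb E^\pi e_\nu\le\gamma$ for all $\pi$ and $\nu$. There are features $\phi(\pi)\in\mathbb R^\kappa$, computable from $\hat M$, with $\kappa\le\mathrm{poly}$, and a vector $\theta$ such that $|V(\pi)-\langle\phi(\pi),\theta\rangle|\le\xi:=3N^3\gamma$ for all $\pi$.*

*Proof.* Fix $\pi$ and a table $\nu=(h,i)$. Given the full trajectory before draw $\nu$, let $F_\nu(w)\in[0,1]$ be the expected return if this draw equals $w$ and the episode is completed in $\hat M$. Put
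$$\Delta_\nu=\sum_w\bigl(P_\nu-\hat P_\nu\bigr)(w\mid s_h,a_h)\,F_\nu(w).$$
Telescoping over the hybrids gives $V(\pi)=\hat V(\pi)+\sum_\nu\mathbb E^\pi\Delta_\nu$, where $\hat V$ is the value in $\hat M$.

We have $\Delta_\nu^2\le\min\{1,e_\nu\}$, so $\mathbb E^\pi\Delta_\nu^2\le\gamma$. By (5) and (6), $\hat{\mathbb E}^\pi\Delta_\nu^2\le(N+1)^2\gamma$. Then (7) gives
$$|\mathbb E^\pi\Delta_\nu-\hat{\mathbb E}^\pi\Delta_\nu|\le N(N+2)\gamma\le3N^2\gamma .$$
Thus $V(\pi)$ is within $\xi$ of $\hat V(\pi)+\sum_\nu\hat{\mathbb E}^\pi\Delta_\nu$. This expression is affine in the vector
$$\theta(\nu,Z,v,a,w)=\mathbb I\{Z=Z_\nu\}\,P_\nu(w\mid v,a),$$
and its coefficients depend only on $\pi$ and $\hat M$. Append a coordinate equal to $1$ to $\theta$. ∎

### B.4 Putting Everything Together

*Slow case.* Steps 2 and 3 use at most $\mathrm{poly}/\beta^2$ episodes. By (5), an optimal policy of $\hat M$ loses at most $2N\gamma$ per episode. With $\beta=T^{-1/3}$, the regret is $\mathrm{poly}\cdot T^{2/3}$.

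*Fast case.* Steps 2 and 3 use at most $\mathrm{poly}/\beta$ episodes. We then run phased elimination for misspecified linear bandits, as in Lattimore et al. [2020]. Initially all deterministic policies are active.

In phase $l=1,2,\dots$, choose at most $\kappa$ active policies such that every active feature vector is a combination of theirs with coefficients in $[-1,1]$. A basis of maximal volume has this property [Awerbuch and Kleinberg, 2008]. Play each chosen policy $4^l$ times. Predict the value of every active policy by the corresponding combination of average returns.

By Hoeffding's inequality, with probability $1-1/T$ every average in every phase $l$ is accurate to $2^{-l}\sqrt\iota$, where $\iota=O(\log(\kappa T))$. By Lemma 8, all predictions are then accurate to
$$\omega_l=\kappa2^{-l}\sqrt\iota+(\kappa+1)\xi .$$
Eliminate the policies whose prediction is more than $2\omega_l$ below the largest one. An optimal policy survives, and every survivor is $4\omega_l$-optimal.

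Phase $l+1$ has at most $\kappa4^{l+1}$ episodes and starts only if $4^l\le T$. The regret of this stage is therefore $O(\kappa^2\sqrt{\iota T}+\kappa\xi T)$. With $\beta=T^{-1/2}$, the total is $\mathrm{poly}\cdot\sqrt T$. ∎

## Appendix C: Proof of Theorem 5

In both lower bounds we describe the FMDP as a layered randomized circuit with fan-in at most $m$. The state $s_h$ is layer $h$, and unused factors are constant. A value exists for one step unless it is copied.

For even $n>m\ge2$, there is an $m$-regular, $m$-edge-connected graph on $[n]$ with a Hamiltonian cycle [Harary, 1962]. Use the cycle to assign to each vertex $i$ its own incident edge $e_i$. We encode parities on this graph as in Tseitin [1968]. For $\sigma\in\{0,1\}^n$, an episode runs as follows.

1. The first $n$ actions spell a word $x\in\{0,1\}^n$, which is stored.
2. The next layer has one factor per edge $e$, holding a fresh uniform bit $r_e$. The factor of $e_i$ also holds $x_i$.
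3. The next layer has a bit $y_i$ for each vertex, whose scope is its $m$ incident edges. If $x_i=\sigma_i$, then $y_i=\bigoplus_{e\ni i}r_e$. Otherwise $y_i$ is a fresh uniform bit.
4. The remaining layers compute $\bigoplus_iy_i$. The return is $1$ if this parity is $0$, and is $0$ otherwise.

The scopes do not depend on $\sigma$. If $x=\sigma$, every $r_e$ is counted twice, so the return is $1$.

Suppose $x\ne\sigma$. The learner reads at most $m-1$ edge factors, so the unread edges form a connected spanning subgraph. Given the readings, the vector $(\bigoplus_{e\ni i}r_e)_i$ is therefore uniform over the vectors of even weight. At least one coordinate is replaced by a fresh bit, so $y$ is uniform on $\{0,1\}^n$. The expected return is $1/2$, and the observations have the same law as in a reference model in which every $y_i$ is always fresh.

The interaction can thus be coupled with the reference model until the learner first plays $x=\sigma$. For uniform $\sigma$, this happens within $T$ episodes with probability at most $T2^{-n}\le1/2$. The expected regret, averaged over $\sigma$, is at least $T/4$. ∎

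## Appendix D: Proof of Theorem 6

Here $2\le u\le m$ and $k\le2m-2$. Circuit arithmetic is over $\mathbb F_3$, and $O(\cdot)$ hides constants that depend on $m$.

### D.1 Masked Circuits

The construction in this subsection is due to Goldreich et al. [1987] and Ishai et al. [2003]. We prove the form that we need.

Take an arithmetic circuit with uniform random gates, public inputs (including constants), additions, multiplications and outputs. Let $Q$ be a power of two. The *masked* circuit represents each value $v$ by shares $v_1,\dots,v_Q$ that sum to $v$.

- A random gate draws $Q$ uniform shares. A public input $v$ becomes $(v,0,\dots,0)$. Addition is done share by share.
- To multiply $v$ and $v'$, draw a fresh uniform $r_{jl}$ for each ordered pair $j\ne l$, and compute $r'_{jl}=v_jv'_l-r_{jl}$. Share $j$ of the product is $v_jv'_j+\sum_{l\ne j}(r_{jl}+r'_{lj})$.
- To output a value, multiply it by $1$ and add the resulting shares along a binary *decoding tree* with $\log_2Q$ layers of additions.

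Each gate takes $O(\log Q)$ layers of fan-in two. Label the wires $v_jv'_l$, $r_{jl}$ and $r'_{jl}$ by $\{j,l\}$. Label share $j$, and the other partial results in its computation, by $\{j\}$. Copies keep their labels.

**Lemma 9.** *Fix a proper subset $C\subsetneq[Q]$ and a set of outputs. Conditioned on all unmasked values, consider the joint law of the wires with labels contained in $C$ and of the decoding trees of those outputs. This law depends only on the public inputs and the values of those outputs.*

*Proof.* Let the *record* consist of all shares with index $j\in C$, together with all $r_{jl}$ and $r'_{lj}$ with $j\in C$. It determines every wire whose label is contained in $C$. We generate it gate by gate, conditioning each time on all earlier wires and all unmasked values.

At a random gate, the shares in $C$ are uniform because $C\ne[Q]$. At a public input or an addition, they are determined by that input or by the record.

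At a multiplication, the $r_{jl}$ with $j\in C$ are fresh. For $j,l\in C$, the value $r'_{lj}$ is determined by the record. For $j\in C$ and $l\notin C$, it is uniform and independent, since it is masked by $r_{lj}$, which is not in the record.

Finally, consider the multiplication at an output. Each $r_{jl}$ with $j,l\notin C$ is added to share $j$ and subtracted from share $l$. Hence the shares outside $C$ are uniform subject to the sum of all shares being the output. The decoding tree can therefore be sampled from the record and the output value. ∎

### D.2 Funnels

A masked value has many shares, but a scope has only $m$ factors. A funnel narrows the former down to the latter.

Let $B=m^3$, so that $B\ge2k+2$, and let $\ell>B$ be a power of $m$. A *funnel with $r$ roots* has the set of *points*
$$(z,v_2,\dots,v_m)\in\mathbb Z_{r\ell}\times\{0,\dots,B-1\}^{m-1}.$$
Each point lies on $m$ *lines* of $B$ points each. For $j=2,\dots,m$, one line varies $v_j$ alone, and for $j=2$ we call it a *column*. The remaining line is a *diagonal*, which varies $v_2$ and keeps $z+v_2,v_3,\dots,v_m$ fixed. Two distinct lines share at most one point.

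The funnel receives one *piece* in $\mathbb F_3$ for each line. The pieces are uniform subject to their sum being the funnel's *secret*. Its layers are as follows.

1. Each line has a factor holding a vector with one entry for each of its points. The vector is uniform subject to its sum being the line's piece.
2. Each point has a factor holding the sum of the $m$ entries assigned to it by its lines.
3. The points are the leaves of $r$ complete $m$-ary trees. Each node holds the sum of its children, and one level is computed per step.

The roots sum to the secret. All scopes have size at most $m$, and all factors take at most $3^B$ values.

**Lemma 10.** *Run several funnels with the same $\ell$ simultaneously. Fix at most $k$ factors to be read in each layer, and fewer than $\ell/B$ pieces to be disclosed. Then there is a set of "exposed" funnels with at most $k+1$ roots in total, such that in every other funnel the joint law of the read and disclosed values does not depend on the secret.*

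*Proof.* Call a tree node *open* if neither it nor any node on its path to the root is read. Call a funnel exposed if it has no open point lying on an unread line.

Suppose that the exposed funnels have at least $k+2$ roots. Then two of those roots are open. If two nodes of one level are open, then so are at least $2m-k\ge2$ of their children. The exposed funnels thus contain two open points. These lie on at least $2m-1>k$ distinct lines, one of which is unread. This is a contradiction.

Now take a funnel with an open point $p_0$ on an unread line $\lambda_0$. If $\lambda_0$ is not a column, it meets $B>k$ distinct columns, so it meets an unread one. Fix the coordinates $v_3,\dots,v_m$ of this column. Index columns by $z$ and diagonals by $z+v_2$. Column $z$ meets diagonal $z'$ exactly when $z'-z\in\{0,\dots,B-1\}$.

From an unread column $z$, move to an unread diagonal $z'\in[z+B-1-k,\ z+B-1]$, and then to an unread column in $[z'-k,\ z']$. Both exist, since each range has $k+1$ elements. The column index increases by at least $1$ and at most $B-1$. Repeating this move visits $\ell/B$ distinct columns, and one of them has an undisclosed piece.

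We have found unread lines $\lambda_0,\dots,\lambda_t$ and points $p_j\in\lambda_{j-1}\cap\lambda_j$ for $1\le j\le t$, where the piece of $\lambda_t$ is undisclosed. For each $0\le j\le t$, add $1$ to the entry of $\lambda_j$ at $p_j$. For each $j<t$, subtract $1$ from its entry at $p_{j+1}$.

The only piece that changes is that of $\lambda_t$, and the only point that changes is $p_0$. So the secret increases by $1$ while everything read or disclosed stays the same. The line vectors are jointly uniform subject to their total being the secret, so this bijection proves the lemma. ∎

### D.3 The Instances

Let $Q$ be a power of two in $[n^2,2n^2)$, and let $\ell$ be the least power of $m$ exceeding $B(k\log_2Q+1)$. Choose $j_0$ so that $\epsilon=3^{-j_0}\in(T^{-1/3}/3,\ T^{-1/3}]$. Then $1\le j_0\le n$. For $\sigma\in\{0,1\}^n$, an episode of the instance $M_\sigma$ runs as follows.

1. **The guess.** The first $n$ actions spell $x\in\{0,1\}^n$, which is stored.

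2. **The rare event.** A masked circuit draws uniform $t_1,\dots,t_{j_0}$ and computes $g=\prod_j(1-t_j^2)$. Thus $g=1$ with probability $\epsilon$, and $g=0$ otherwise. For each $i\in[n]$ it also draws uniform $b_i$ and $c_i$.

3. **The funnels.** For each $i$ there are three funnels:

   | Set of roots | Number of roots | Secret |
   |---|---|---|
   | $I_i$ | $m-u$ | $b_i$ |
   | $I_i^0$ | $u$ | $c_i-b_i$ |
   | $I_i^1$ | $u$ | $c_i+g+b_i$ |

   If $u=m$, omit the first funnel and set $b_i=0$. The masked circuit splits every secret into pieces and outputs all the pieces simultaneously. The funnels start in the next step.

4. **The unknown scopes.** A factor $y_i$ has the two candidate scopes $I_i\cup I_i^0$ and $I_i\cup I_i^1$. Writing $\Sigma(I)$ for the sum of the roots in $I$, set
$$y_i=\begin{cases}\Sigma(I_i^0)+\Sigma(I_i)+\zeta_i,&\sigma_i=0,\\ \Sigma(I_i^1)-\Sigma(I_i)+\zeta_i,&\sigma_i=1.\end{cases}$$
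The independent noise $\zeta_i$ equals $1$ and $-1$ with probability $1/(4n)$ each, and is $0$ otherwise. In both cases $y_i=c_i+g\sigma_i+\zeta_i$.

5. **The check.** The masked circuit, which has kept its shares of $g$ and the $c_i$, receives $x$ and $y$ as public inputs. It draws a uniform $t_0$ and outputs
$$o=t_0\Bigl(1-g\prod_{i}\bigl(1-(y_i-c_i-x_i)^2\bigr)\Bigr).$$

In addition, every state $s_h$ with $h\ge2$ contains $k$ fresh uniform *work bits*, and every action includes a guess of them. The return is
$$R=\tfrac12\,\mathbb I\{o=0\}+\tfrac12\,(\text{fraction of work bits guessed correctly}).$$
At the end of the episode we reveal $o$ and all the work bits, which can only help the learner.

The ambiguity is $u$, and $W=3^B$ and $|A|=2^{k+1}$. The unmasked circuit has $O(n\log n)$ gates. Hence $H=O(n\log^2n)$ and $d=O(Q^2n\log n)$. For large $n$, we have $d,H\le n^6$ and $2kH<Q$.

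Let $\psi_\sigma(x)=\Pr(\zeta=x-\sigma)$. Then
$$\Pr(o=0\mid x)=\tfrac13+\tfrac23\epsilon\,\psi_\sigma(x),\qquad\sum_\sigma\psi_\sigma(x)\le1 .$$
Moreover $\psi_\sigma(\sigma)\ge1/2$, and $\psi_\sigma(x)\le1/4$ for $x\ne\sigma$.

Say that an episode *peeks* if in some step $h\ge2$ the set read is not the set of work bits. In such a step, an unread work bit is guessed wrongly with probability $1/2$. Comparing with the policy that plays $x=\sigma$ and reports every work bit correctly gives
$$\mathbb E[\mathrm{Reg}_T]\ge\frac\epsilon{12}\,\mathbb E\,\#\{\text{episodes with }x\ne\sigma\}+\frac1{4kH}\,\mathbb E\,\#\{\text{peeking episodes}\}. \tag{9}$$

### D.4 The Information in One Episode

Fix a deterministic policy. Let $\mathbb P^0$ and $\mathbb P^1_\sigma$ be the laws of its transcript in $M_\sigma$, conditioned on $g=0$ and on $g=1$.

**Lemma 11.** *The law $\mathbb P^0$ does not depend on $\sigma$, and $\mathbb P^1_\sigma\le\Lambda\,\mathbb P^0$ pointwise. On transcripts that do not peek, $|\mathbb P^1_\sigma/\mathbb P^0-1|\le2\psi_\sigma(x)$.*

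*Proof.* When $g=0$, no value in the circuit depends on $\sigma$. This gives the first claim.

A transcript lists actions, sets read and values seen. If it is consistent with the policy, its probability equals the probability of those values when the actions and sets are fixed in advance. We may therefore fix the actions and sets. The work bits are independent of the circuit and can be ignored.

Let $C$ be the union of the labels of the masked wires that are read. Then $|C|\le2kH<Q$. Disclose every piece whose decoding tree contains a read factor. These trees occupy the same $\log_2Q$ steps, so at most $k\log_2Q<\ell/B$ pieces are disclosed.

Given $(g,b,c,\zeta,t_0)$, the values $y$ and $o$ are fixed and the funnels are independent. By Lemma 10, the law of the disclosed pieces and the funnel readings depends only on the secrets of the exposed funnels. The masks are independent of the funnels' internal randomness. So by Lemma 9, the law of the remaining readings depends only on $x$, $y$, $o$ and the disclosed pieces. The transcript is thus generated from
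$$\Theta=(\text{exposed secrets},\ y,\ o)$$
by a kernel that depends on neither $g$ nor $\sigma$. It suffices to bound the likelihood ratio of $\Theta$.

Given $g$, the tuples consisting of $y_i$ and the exposed secrets of index $i$ are independent across $i$. The funnels of index $i$ have $m+u\ge k+2$ roots, so they are not all exposed. Any proper subset of their secrets is jointly uniform, whatever the value of $g$. For $u<m$, this holds because the forms $b$, $c-b$ and $c+b$ are pairwise linearly independent over $\mathbb F_3$. For $u=m$, it holds because $c_i$ is uniform.

If no funnel of index $i$ is exposed, then $y_i$ is uniform for both values of $g$, and this index contributes a ratio of $1$. There are at most $k+1$ other indices. For each of them, the noise $\zeta_i$ gives every value of $y_i$ conditional probability at least $1/(4n)$, so the index contributes at most $4n$. Finally, when $g=0$ the output $o=t_0$ is uniform and independent, so it contributes at most $3$. The ratio is at most $3(4n)^{k+1}=\Lambda$.

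A transcript that does not peek sees nothing of the circuit but $o$. Its ratio is $1+2\psi_\sigma(x)$ if $o=0$, and $1-\psi_\sigma(x)$ otherwise. ∎

The unconditional law of the transcript is $\mathbb P_\sigma=(1-\epsilon)\mathbb P^0+\epsilon\mathbb P^1_\sigma\ge\mathbb P^0/2$. Bounding KL divergence by $\chi^2$ divergence and using Lemma 11,
$$\mathrm{KL}(\mathbb P^0\|\mathbb P_\sigma)\le2\epsilon^2\,\mathbb E^0\Bigl(\frac{\mathbb P^1_\sigma}{\mathbb P^0}-1\Bigr)^2\le2\epsilon^2\Bigl(\Lambda^2\,\mathbb P^0(\text{peek})+4\,\mathbb E^0\psi_\sigma(x)\Bigr). \tag{10}$$

### D.5 Putting Everything Together

We bound the regret averaged over uniform $\sigma$, so we may assume that the algorithm is deterministic. Let $N_0=\lfloor T^{2/3}/(16\Lambda^2)\rfloor$. Since $T\ge(4\Lambda)^3$, we have $N_0\ge T^{2/3}/(32\Lambda^2)$.

Let $\mathcal E_\sigma$ be the event that fewer than $N_0$ episodes peek and more than $T/2$ episodes have $x=\sigma$. Modify the algorithm so that it never peeks after its $N_0$-th peeking episode. This does not change the probability of $\mathcal E_\sigma$.

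Compare the modified algorithm in $M_\sigma$ with its run in the reference environment in which $g=0$ in every episode. By the chain rule, (10) and $\sum_\sigma\psi_\sigma(x)\le1$, the KL divergence of the two runs, averaged over $\sigma$, is at most
$$2\epsilon^2\bigl(\Lambda^2N_0+4T2^{-n}\bigr)\le\tfrac18+8\cdot2^{-2n/3}\le\tfrac14 .$$
The events $\mathcal E_\sigma$ are disjoint, so their average probability in the reference environment is at most $2^{-n}$. By Pinsker's and Jensen's inequalities, the average over $\sigma$ of the probability of $\mathcal E_\sigma$ in $M_\sigma$ is at most $2^{-n}+\sqrt{1/8}\le1/2$.

Applying (9) to the original algorithm, its expected regret averaged over $\sigma$ is at least
$$\frac12\min\Bigl\{\frac{\epsilon T}{24},\ \frac{N_0}{4kH}\Bigr\}\ge\frac{T^{2/3}}{256\,kH\Lambda^2}.\qquad∎$$
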